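\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,xcolor}
\usepackage[framemethod=TikZ]{mdframed}
\usepackage{hyperref}
\mdfsetup{skipabove=10pt,skipbelow=5pt,roundcorner=4pt,backgroundcolor=black!5}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{result}{Result}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Exact Low-Rank Representations of Networks\\ from a Single Integer Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-dimensional node embeddings can encode a sparse network without error. Chanpuriya, Musco, Sotiropoulos and Tsourakakis (NeurIPS 2020) proved that the adjacency matrix of a graph of maximum degree $c$ is obtained by clipping a matrix of rank at most $2c+1$ to $[0,1]$. Existing arguments first construct a matrix with the correct signs, by placing roots or choosing a separating threshold. That matrix must then be rescaled.

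We show that these steps can be omitted: the matrix with entries $1-\prod_{k\sim i}(j-k)^2$ already clips to the adjacency matrix. The squared product is classical. The simplification comes from using that its values are integers, which reduces the proof to one identity. The same idea gives the triangle-rich embeddings of Chanpuriya et al., and a short further argument gives dimension $4d+2$ for graphs of degeneracy $d$.
\end{abstract}

\section{Introduction}

A node embedding describes a network by short vectors, and predicts links from their inner products. How much of the network can such a description retain? Consider the model in which the edge probabilities are the entries of $\sigma(XY^T)$, where $X$ and $Y$ have one row per node and
\[
\sigma(x)=\max(0,\min(1,x))
\]
acts on each entry. Seshadhri et al.\ \cite{SSSG20} proved that when $X=Y$, having many triangles on low-degree nodes forces nearly linear dimension. Chanpuriya et al.\ \cite{CMST20} showed that the obstruction disappears when $X$ and $Y$ may differ. Their main theorem represents every graph of maximum degree $c$ exactly in dimension $2c+1$.

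We prove that theorem from the observation that clipping tests whether an integer is zero:
\begin{equation}\label{eq:test}
\text{for } z\in\Z,\qquad
\sigma(1-z^2)=\begin{cases}1&\text{if } z=0,\\ 0&\text{if } z\ne0.\end{cases}
\end{equation}
This holds because a nonzero integer has square at least $1$. We summarize the consequences here and state them precisely in Section~\ref{sec:theory}.

\begin{mdframed}
\begin{result}\label{r1}
An exact embedding of dimension $2c+1$ is given by a closed formula with integer coefficients. Verifying it takes one application of \eqref{eq:test}.
\end{result}
\end{mdframed}

For the path with nodes $1,2,3,4$, the formula gives
\[
XY^T=\begin{pmatrix}0&1&0&-3\\ 1&0&1&-8\\ -8&1&0&1\\ -3&0&1&0\end{pmatrix}.
\]
The edges already have value $1$, and clipping erases the negative entries.

The best earlier proofs are short too, so the gain over them is modest. Ours keeps their polynomial encoding and removes the choices that surround it (Table~\ref{tab:compare}). It is a simplification of that method rather than a different method. Our second result is an extension, and is not needed for the first.

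\begin{mdframed}
\begin{result}\label{r2}
At the cost of doubling the dimension, maximum degree can be replaced by degeneracy. In particular, preferential attachment graphs have exact embeddings of constant dimension.
\end{result}
\end{mdframed}

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Argument & Auxiliary choices & What is checked & Rescaling\\
\midrule
Sign changes \cite{AFR85,AMY16,CMST20} & roots, overall sign & signs between the roots & yes\\
Separation \cite{Gale63,CRR23,Wang26} & a threshold & it lies inside a gap & yes\\
This paper & none & identity \eqref{eq:test} & no\\
\bottomrule
\end{tabular}
\caption{Steps each argument takes to reach $A=\sigma(XY^T)$. All three also write the evaluation of a polynomial as an inner product.}
\label{tab:compare}
\end{table}

\section{Related Work}

\paragraph{Sign changes.}
The proof in \cite{CMST20} follows Alon, Frankl and R\"odl \cite{AFR85}; Alon, Moran and Yehudayoff \cite{AMY16} give a brief account of the argument. For each row, one places a root on either side of every neighbor, follows the sign of the resulting polynomial along the line, and corrects the overall sign. A large multiplier then lifts the positive entries above $1$. This argument also covers dense rows with few sign changes, which our formula does not address. Grivas et al.\ \cite{GVL24} use a Fourier version in multi-label classification.

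\paragraph{Separation by squared products.}
The simplest earlier argument we know, and the closest to ours, is the classical proof that cyclic polytopes are neighborly \cite{Gale63}. It uses the polynomial $\prod_{k\in S}(t-t_k)^2$, which vanishes at the points indexed by $S$ and is positive elsewhere. Wang et al.\ \cite{Wang26} apply it to top-$k$ retrieval. They take the extreme score outside $S$ and choose a threshold between it and the score on $S$. Absorbing that threshold into one more coordinate and rescaling gives the theorem of \cite{CMST20}.

Chanpuriya et al.\ \cite{CRR23} use the same polynomial at the points $t_k=k$, and state a sign representation of dimension $4\alpha^2+1$ for graphs of arboricity $\alpha$. They also choose a threshold, below the least positive entry of an auxiliary matrix. Our observation is that at integer points the threshold can be fixed at $1$, and that this choice meets both ends of the clipping interval with no rescaling. For a single factor, this is essentially the folklore proof that the identity matrix has sign rank at most $3$. The general case may well be folklore too.

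\paragraph{Sparse graphs of large degree.}
For Result~\ref{r2} we add two matrices, weighted so that one of them decides each sign. This is a standard device for bounding sign rank; see \cite{HHPTZ22} and \cite[Lemma 2.3]{GHIS25}. Reiterman, R\"odl and \v{S}i\v{n}ajov\'a \cite{RRS89,RRS92} obtained related low-dimensional threshold representations for complements of sparse graphs. We make no priority claim for a bound linear in the degeneracy.

\section{Theoretical Results}\label{sec:theory}

Throughout, the nodes are the integers $1,\dots,n$. For an adjacency matrix $A\in\{0,1\}^{n\times n}$ we write $N(i)=\{k:A_{i,k}=1\}$. An empty product equals $1$. None of the proofs relies on a cited result.

We begin with the triangle-rich example of \cite{CMST20}, which is the simplest use of \eqref{eq:test}. As in that paper, the graph is a union of cliques placed along a line, and the diagonal is ignored when edges are drawn. We assume $3\le c\le n$, as the triangle count implicitly requires.

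\begin{theorem}[Triangles in Dimension Three \cite{CMST20}]\label{thm:tri}
For integers $3\le c\le n$, there are $X,Y\in\Z^{n\times3}$ such that the simple graph with edge probabilities $\sigma(XY^T)$ always has all degrees below $c$ and at least $c^2n/54$ triangles.
\end{theorem}

\begin{proof}
Put $b_i=\lceil i/c\rceil$, and take rows $x_i=(1-b_i^2,\,2b_i,\,-1)$ and $y_j=(1,\,b_j,\,b_j^2)$. Then $[XY^T]_{i,j}=1-(b_i-b_j)^2$. By \eqref{eq:test}, distinct nodes are adjacent exactly when $b_i=b_j$. The graph is therefore a disjoint union of cliques of size at most $c$, of which $\lfloor n/c\rfloor\ge n/(2c)$ have size $c$. Each of these has $\binom c3\ge(c/3)^3$ triangles.
\end{proof}

The same graph is realized in \cite{CMST20} with binary embeddings of dimension $O(\log n)$, by a random construction. Appendix~\ref{app} gives an explicit one.

\paragraph{Exact Embeddings of Bounded-Degree Graphs.}
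We now prove the main theorem.

\begin{theorem}[Bounded Degree \cite{CMST20}]\label{thm:main}
If $A$ is the adjacency matrix of an $n$-node graph whose degrees are at most $c$, then $A=\sigma(XY^T)$ for some $X,Y\in\Z^{n\times(2c+1)}$.
\end{theorem}

\begin{proof}
Let row $i$ of $X$ list the coefficients of $1,t,\dots,t^{2c}$ in the polynomial $1-\prod_{k\in N(i)}(t-k)^2$, whose degree is at most $2c$. Let row $j$ of $Y$ be $(1,j,\dots,j^{2c})$. Then
\[
\sigma\big([XY^T]_{i,j}\big)=\sigma\Big(1-\prod_{k\in N(i)}(j-k)^2\Big)=A_{i,j},
\]
because the product is $0$ if $j\in N(i)$ and a positive integer otherwise.
\end{proof}

This is the full statement of \cite{CMST20}: the dimension and the function $\sigma$ are the same, and equality holds in every entry, including the diagonal. The proof applies unchanged to isolated nodes, self-loops, and directed graphs of out-degree at most $c$.

The formula also bounds the precision required. The absolute values of the coefficients of $\prod_{k\in N(i)}(t-k)^2$ sum to $\prod_{k\in N(i)}(1+k)^2\le(n+1)^{2c}$, so each coordinate is an integer with $O(1+c\log n)$ bits. If strict signs are wanted, as in \cite{CRR23}, put a factor $2$ before the product. Edges then have value $1$ and non-edges have value at most $-1$.

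\paragraph{Graphs with High-Degree Nodes.}
It is enough for each edge to be recorded by its later endpoint. Call an undirected graph \emph{$d$-degenerate} if its nodes can be numbered so that every node $i$ has at most $d$ neighbors $k\le i$.

\begin{theorem}[Bounded Degeneracy]\label{thm:deg}
If $A$ is the adjacency matrix of a $d$-degenerate graph on $n$ nodes, then $A=\sigma(XY^T)$ for some $X,Y\in\Z^{n\times(4d+2)}$ with $XY^T$ symmetric.
\end{theorem}

The proof is in Appendix~\ref{app}. In a graph of arboricity $\alpha\ge1$, every subgraph on $s\ge1$ nodes has at most $\alpha(s-1)$ edges, and hence a node of degree at most $2\alpha-1$. Deleting such nodes one at a time and numbering them in reverse shows that the graph is $(2\alpha-1)$-degenerate. So dimension $8\alpha-2$ suffices, compared with the quadratic bound in \cite{CRR23}.

For preferential attachment graphs, \cite{CMST20} obtains dimension $O(\sqrt n)$ with high probability from an estimate of the maximum degree. Theorem~\ref{thm:deg} needs no such estimate.

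\begin{corollary}
Suppose a graph is grown by adding nodes one at a time, each sending at most $m$ edges to itself or to earlier nodes, with parallel edges merged. Then it has an exact embedding of dimension $4m+2$. This includes every outcome of preferential attachment with $m$ edges per new node.
\end{corollary}

\begin{proof}
The order of arrival shows that the graph is $m$-degenerate.
\end{proof}

\section{Open Problems}

The proof of Theorem~\ref{thm:main} uses only that the rows of $A$ are sparse. For rectangular matrices with at most $c$ ones per row, $2c+1$ is the best possible bound on sign rank \cite{AMY16}. An undirected graph also has sparse columns. Can this be used to lower the leading constant $2$? A second question concerns precision. The weights in the proof of Theorem~\ref{thm:deg} can have on the order of $dn\log n$ bits. Is dimension $O(d)$ possible with $O(d\log n)$ bits per coordinate?

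\appendix
\section{Deferred Proofs}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:deg}]
Number the nodes as in the definition of degeneracy. Put $L=2n^{2d}$ and
\[
q_i(t)=1-2\prod_{k\in N(i),\ k\le i}(t-k)^2,
\qquad
B_{i,j}=L^i q_i(j)+L^j q_j(i).
\]
At any node $j$ the product is an integer in $[0,n^{2d}]$, so $1\le|q_i(j)|<L$. For $j\le i$, the value $q_i(j)$ is positive exactly when $A_{i,j}=1$.

If $j<i$, then $|L^jq_j(i)|<L^{j+1}\le|L^iq_i(j)|$. If $j=i$, the two terms of $B_{i,j}$ are equal. In both cases $B_{i,j}$ is a nonzero integer with the sign of $q_i(j)$, so $\sigma(B_{i,j})=A_{i,j}$. Since $A$ and $B$ are symmetric, $\sigma(B)=A$.

Let row $i$ of $W$ list the coefficients of $1,t,\dots,t^{2d}$ in $L^iq_i(t)$, and let row $j$ of $V$ be $(1,j,\dots,j^{2d})$. Then $B=WV^T+VW^T$, so we may take $X=[\,W\ \ V\,]$ and $Y=[\,V\ \ W\,]$.
\end{proof}

Finally we give the binary version of Theorem~\ref{thm:tri}.

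\begin{theorem}[Binary Embeddings, cf.\ \cite{CMST20}]
Let $\ell=\lceil\log_2n\rceil$. The matrix of edge probabilities constructed for Theorem~\ref{thm:tri} equals $\sigma(UMU^T)$ for some $U\in\{0,1\}^{n\times(\ell+1)}$ and $M\in\Z^{(\ell+1)\times(\ell+1)}$.
\end{theorem}

\begin{proof}
Let $z_i\in\{0,1\}^{\ell}$ list the binary digits of $b_i-1$, and let row $i$ of $U$ be $(1,z_i^T)$. With $\mathbf 1$ the all-ones vector, set
\[
M=\begin{pmatrix}1&-\mathbf 1^T\\ -\mathbf 1&2I\end{pmatrix}.
\]
Since $\mathbf 1^Tz_i=\|z_i\|^2$, we have $[UMU^T]_{i,j}=1-\|z_i-z_j\|^2$. This is $1$ if $b_i=b_j$ and at most $0$ otherwise.
\end{proof}

\end{document}
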